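# A GLOBAL RATE FOR BOX CONSTRAINED VARIATIONAL INEQUALITY PROBLEMS WITH LIPSCHITZ UNIFORM P-FUNCTIONS AND A SAFEGUARDED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Womersley proved that a damped Gauss–Newton method converges globally and superlinearly for box constrained variational inequalities with a continuously differentiable uniform P-function $F$. We strengthen this to explicit bounds and remove differentiability from the global part. Let $F$ be a locally Lipschitz uniform P-function, and let $\kappa$ be the ratio of its Lipschitz constant on a bounded set determined by the starting point to its modulus, both in the maximum norm. We give a method that halves the residual at every iteration with $2^{O(\sqrt\kappa)}$ values of $F$, in any dimension. It converges Q-superlinearly if $F$ is semismooth at the solution. If $F'$ is Lipschitz on that set, all but an explicitly bounded number of iterations square the error, and neither this number nor the constant depends on how close the solution is to degeneracy. In that case a variant has a bound polynomial in $\kappa$, the dimension and the Kantorovich number. We also show that the original method has no rate depending only on $\kappa$ and the dimension, and that linear-span methods admit no dimension-free bound polynomial in $\kappa$.

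**Key words.** variational inequality problems, box constraints, uniform P-functions, global complexity, Newton method, quadratic convergence

**AMS subject classifications.** 90C33, 90C60, 65H10

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and let $S=\{x\in\mathbb R^n\mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le+\infty$. The box constrained variational inequality problem VIP$(l,u,F)$ asks for $x\in S$ with

$$F(x)^T(y-x)\ge0\quad\text{for all }y\in S.\tag{1.1}$$

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Throughout, $F$ is a *uniform P-function* on $S$ with modulus $\mu>0$:

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y\in S.\tag{1.2}$$

The usual Euclidean definition describes the same class and implies (1.2) with the same $\mu$. For affine $F$, the best $\mu$ is the constant of Mathias and Pang [11]. Under (1.2) the problem has exactly one solution $x^*$ [3, Proposition 3.5.10].

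Sun and Womersley [17] introduced a differentiable merit function for (1.1) and minimized it by a damped Gauss–Newton method. By their Corollary 7.3, if $F$ is a continuously differentiable uniform P-function on $\mathbb R^n$, the iterates converge to $x^*$ Q-superlinearly from any starting point. For suitable parameters the convergence is Q-quadratic when $F'$ is Lipschitz near $x^*$. The result does not bound the work done before the fast convergence begins.

Later work weakened the hypotheses of such asymptotic results, for example to $P_0$-functions [16] or to error bounds [9]. Global linear rates are known for noninterior path-following methods [1, 13, 20], and polynomial bounds for interior point methods [6]. These rates depend on a Lipschitz constant of $F'$ or on a related smoothness constant. Roubal [15] gave explicit local estimates on a box, with a threshold that involves the residuals produced by wrong active sets and so can be arbitrarily small. For linear complementarity problems, Ma, Végh, and Vladu [10] reduced the dependence on the handicap in [8] to a square root, in a bound that grows with the encoding length of the data. For monotone problems, projection methods need no derivatives [3, Chapter 12] and optimal higher-order rates are known [22]. A uniform P-function, however, need not be monotone. We know of no earlier complexity bound for the class (1.2) that is independent of both the dimension and the smoothness of $F'$.

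Let $r(x)$ be the distance from $0$ to $F(x)+N_S(x)$, where $N_S$ is the normal cone. Fix $x^0\in S$ with $r(x^0)>0$, let $L$ be a Lipschitz constant of $F$ on

$$\Omega:=\{x\in S\mid\|x-x^*\|\le5r(x^0)/\mu\},\tag{1.3}$$

and put $\kappa:=L/\mu\ge1$. We propose a safeguarded Newton method with the following properties.

- Every iteration halves $r$, using at most $1+2^{17\sqrt\kappa}$ values of $F$ and at most one linear system. No differentiability is needed, and for this statement the linear system may be omitted (Theorem 7.1).
- The convergence is Q-superlinear if $F$ is semismooth at $x^*$, and Q-quadratic if it is strongly semismooth there (Theorem 7.2). Thus the conclusions of [17, Corollary 7.3] are retained.
- Suppose that $F'$ is $M$-Lipschitz on $\Omega$, and let $K:=Mr(x^0)/\mu^2$. Then all but $O(n\log(2\kappa)+\log(1+K))$ iterations solve one linear system and satisfy $\|x^{k+1}-x^*\|\le(M/\mu)\|x^k-x^*\|^2$ (Theorem 7.3).
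- Under the same assumption, a variant with a different safeguard reduces $r$ by the factor $\varepsilon$ with
$$O\big(K\log(2\kappa)+n\kappa\log^3(2\kappa)\big)+\lceil\log\log(2/\varepsilon)\rceil$$
linear systems (Corollary 7.4). This is a box constrained counterpart of the bound $O(K)+\log\log(1/\varepsilon)$ for smooth equations [12].

No bound like the first holds for the method of [17], even when $n=2$ and $\kappa=8$ (Proposition 8.1). The constant $2^{O(\sqrt\kappa)}$ is large, but no method that moves only in the span of past values of $F$ can replace it by a polynomial (Proposition 8.2).

Several ideas are borrowed. The first safeguard is a nested form of the classical method of continuity, which Gaponenko [4] used for monotone Lipschitz equations. Here Lemma 2.1 replaces monotonicity and determines the depth of the nesting. The second safeguard follows the interior point analysis of [8], carried out in the maximum norm. The Newton step is of primal-dual active set type [5]. Charging slow iterations to individual coordinates of the solution goes back to work on linear programming [18, 19, 21].

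Section 2 collects basic estimates. Sections 3 and 4 describe the two safeguards, and section 5 studies the Newton step. The method is stated in section 6 and analyzed in section 7. Section 8 proves the lower bounds, and section 9 lists what remains open.

We write $\Pi_B$ for the projection onto a box $B$. It acts componentwise and is nonexpansive in $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$, $\log$ has base 2, and arithmetic is exact. The constants hidden in complexity bounds are absolute.

## 2. Some preliminaries.

For a box $B\subseteq S$ and $x\in B$ put $r_B(x):=\min\{\|e\|\mid e\in F(x)+N_B(x)\}$, so that $r=r_S$. With

$$\mathcal I(x):=\{i\mid x_i=l_i,\ F_i(x)>0\}\cup\{i\mid x_i=u_i,\ F_i(x)<0\}$$

we have $r(x)=\max_{i\notin\mathcal I(x)}|F_i(x)|$, an empty maximum being zero. The same formula, with the bounds of $B$, gives $r_B$.

**LEMMA 2.1.** *Let $B\subseteq S$ be a box, $\lambda\ge0$, and $x,y\in B$. If $p\in F(x)+\lambda x+N_B(x)$ and $q\in F(y)+\lambda y+N_B(y)$, then*

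$$\|p-q\|\ge\max\{\mu,2\sqrt{\mu\lambda}\}\,\|x-y\|.$$

*Proof.* Let $h=x-y\ne0$ and let $i$ attain the maximum in (1.2). Then $h_i\neq0$. The cone $N_B$ is a product of normal cones of intervals, each of which is a monotone map. Hence

$$|h_i|\,\|p-q\|\ge h_i(p_i-q_i)\ge\mu\|h\|^2+\lambda h_i^2\ge\max\{\mu,2\sqrt{\mu\lambda}\}\,|h_i|\,\|h\|.\qquad\square$$

Put $\rho(x):=r(x)/\mu$. Taking $\lambda=0$ and $y=x^*$ gives

$$\|x-x^*\|\le\rho(x)\quad\text{for all }x\in S.\tag{2.1}$$

Call $x\in S$ *admissible* if $0<r(x)\le r(x^0)$. For such $x$,

$$\{y\in S\mid\|y-x\|\le4\rho(x)\}\subseteq\Omega.\tag{2.2}$$

For $x\in S$ let $\mathcal V(x)$ be the set of limits of $F'(y^j)$, where $y^j\to x$ through interior points of $S$ at which $F$ is differentiable. By Rademacher's theorem, $\mathcal V(x)$ is a nonempty subset of Clarke's generalized Jacobian $\partial F(x)$. It equals $\{F'(x)\}$ when $F$ is continuously differentiable.

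**LEMMA 2.2.** *If $x\in S$ and $V\in\mathcal V(x)$, then*

$$\max_i d_i(Vd)_i\ge\mu\|d\|^2\quad\text{for all }d\in\mathbb R^n.\tag{2.3}$$

*All principal submatrices of $V$ are nonsingular, as is the sum of $V$ and any nonnegative diagonal matrix. If $x$ is admissible, then $\mu\le\|V\|\le L$.*

*Proof.* Apply (1.2) to $y^j+td$ and $y^j$, divide by $t^2$, and let $t\downarrow0$ and then $j\to\infty$. This gives (2.3), which implies the nonsingularity statements and $\|V\|\ge\mu$. If $x$ is admissible, the $y^j$ are eventually interior to $\Omega$, so $\|V\|\le L$. $\square$

The method does not need to know $\mu$ or $L$. It uses only one number $s\in[\mu,L]$, such as $s=\|V\|$ with $V\in\mathcal V(x^0)$. Without derivatives, one can take $s=\|F(x)-F(y)\|/\|x-y\|$ for any distinct $x,y\in S$, with the understanding that $L$ is chosen no smaller than $s$.

Some results use the following additional hypothesis.

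**ASSUMPTION 2.3.** *$F$ is continuously differentiable and $\|F'(x)-F'(y)\|\le M\|x-y\|$ for all $x,y\in\Omega$.*

Under this assumption, let $\chi\in[1,\kappa]$ be a number such that

$$|d_i(F'(x)d)_i|\le\chi\max_jd_j(F'(x)d)_j\quad\text{for all }x\in\Omega,\ d\in\mathbb R^n,\ i=1,\dots,n.\tag{2.4}$$

This is a maximum-norm version of the handicap [8]. By (2.3), $\chi=\kappa$ is always valid. If $F$ is monotone on $S$, the products $d_j(F'(x)d)_j$ have a nonnegative sum, so $\chi=\min\{n,\kappa\}$ is valid.

## 3. Halving the residual without derivatives.

Given $\Lambda>0$ and an integer $D\ge1$, put

$$\lambda_j:=\Lambda j^2/D^2,\qquad\delta_j:=\lambda_{j+1}-\lambda_j.$$

Define maps $T_j:S\times\mathbb R^n\to S$ for $j=D,D-1,\dots,0$ by

$$\begin{aligned}T_D(x,b)&:=\Pi_S\big[(b-F(x))/\Lambda\big],\\ T_j(x,b)&:=T_{j+1}\big(T_{j+1}(x,b'),\,b'\big),\quad\text{where }b':=b+\delta_jx.\end{aligned}\tag{3.1}$$

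Computing $T_0$ takes $2^D$ values of $F$ and $O(2^Dn)$ further operations.

**LEMMA 3.1.** *If $x$ is admissible, $\Lambda\ge2L$, and $D\ge5\sqrt{\Lambda/\mu}$, then $r(T_0(x,0))\le r(x)/2$.*

*Proof.* Put

$$r_j(x,b):=\min\{\|e\|\mid e\in F(x)+\lambda_jx-b+N_S(x)\}.$$

We prove the following claim by downward induction on $j$: if $x\in S$, $r_j(x,b)\le t$, and every point of $S$ within $3t/\mu$ of $x$ lies in $\Omega$, then

$$r_j(T_j(x,b),b)\le t/2.\tag{3.2}$$

By (2.2), the case $j=0$, $b=0$, $t=r(x)$ is the lemma.

Let $j=D$ and $y=T_D(x,b)$. Choose $e\in F(x)+\Lambda x-b+N_S(x)$ with $\|e\|\le t$. Then $x=\Pi_S[(b-F(x)+e)/\Lambda]$, so $\|y-x\|\le t/\Lambda\le t/\mu$ and $y\in\Omega$. Since $b-F(x)-\Lambda y\in N_S(y)$, we have

$$F(y)-F(x)\in F(y)+\Lambda y-b+N_S(y).$$

This vector has norm at most $Lt/\Lambda\le t/2$, which proves (3.2) for $j=D$.

Now let $j<D$, and put $x'=T_{j+1}(x,b')$ and $x''=T_{j+1}(x',b')$. The choice of $b'$ gives $r_{j+1}(x,b')=r_j(x,b)\le t$. By induction, $r_{j+1}(x',b')\le t/2$. Lemma 2.1 then yields $\|x'-x\|\le3t/(2\mu)$, so every point of $S$ within $3(t/2)/\mu$ of $x'$ lies in $\Omega$. A second use of the induction hypothesis gives $r_{j+1}(x'',b')\le t/4$.

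Next observe that

$$\frac{\delta_j}{2\sqrt{\mu\lambda_{j+1}}}=\frac{2j+1}{2j+2}\cdot\frac{\sqrt{\Lambda/\mu}}{D}\le\frac15.$$

Hence Lemma 2.1 gives $\delta_j\|x''-x\|\le\frac15(t+t/4)=t/4$. Finally,

$$F(x'')+\lambda_jx''-b=\big(F(x'')+\lambda_{j+1}x''-b'\big)-\delta_j(x''-x),$$

so $r_j(x'',b)\le t/4+t/4$. $\square$

Since the outcome can be tested, suitable $\Lambda$ and $D$ can be found by search.

**Procedure A** (input: an admissible $x$). For $D=1,2,\dots$ and $i=1,\dots,D$, compute $y=T_0(x,0)$ with $\Lambda=2^is$. Return the first $y$ with $r(y)\le r(x)/2$.

**PROPOSITION 3.2.** *Procedure A terminates after at most $2^{17\sqrt\kappa}$ evaluations of $F$, all at points of $S$.*

*Proof.* Let $D_*=\lceil10\sqrt\kappa\rceil$, and let $i$ be the least integer with $2^is\ge2L$. Since $\mu\le s\le L$, we have $1\le i<\log(4\kappa)\le D_*$ and $2^is<4L$. By Lemma 3.1, the trial $(D_*,i)$ succeeds if it is reached. The number of evaluations is therefore at most

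$$\sum_{D\le D_*}D(2^D+1)\le4D_*2^{D_*}\le2^{1.54D_*}\le2^{17\sqrt\kappa},$$

where we used $10\le D_*\le11\sqrt\kappa$. $\square$

## 4. Halving the residual by path following.

Assumption 2.3 is in force in this section. Let $B=\{y\mid\alpha\le y\le\beta\}\subseteq\Omega$ have widths $w_i:=\beta_i-\alpha_i\in(0,2R]$. For $y\in\operatorname{int}B$ and $\tau>0$ define

$$m_i(y):=\frac{(y_i-\alpha_i)(\beta_i-y_i)}{w_i},\qquad z_i(y):=\frac{\alpha_i+\beta_i-2y_i}{w_i},\qquad G_i(y,\tau):=m_i(y)F_i(y)-\tau z_i(y).$$

Then $|z_i|<1$, $m_i/w_i=(1-z_i^2)/4$, and $\partial m_i/\partial y_i=z_i$. Also $m_i\le\min\{y_i-\alpha_i,\ \beta_i-y_i,\ R/2\}$.

Call $(y,\tau)$ *central* if $y\in\operatorname{int}B$ and $\|G(y,\tau)\|\le\tau/2$. At a central pair, define $d$ by the linear system

$$m_i(F'(y)d)_i+\theta_id_i=-G_i-\tfrac12\tau z_i,\qquad\theta_i:=z_iF_i(y)+2\tau/w_i,\qquad i=1,\dots,n.\tag{4.1}$$

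**LEMMA 4.1.** *Let $(y,\tau)$ be central.*

(i) *System* (4.1) *has a unique solution, and $(y+td,(1-t/2)\tau)$ is central whenever $0<t\le\bar t:=(48\chi+MR/\mu)^{-1}$.*

(ii) *If $0<\nu\le L$ and $\hat y=\Pi_B[y-F(y)/\nu]$, then $r_B(\hat y)\le2L\sqrt{2\tau/\nu}$.*

*Proof.* (i) Substituting $m_iF_i=G_i+\tau z_i$ gives

$$m_i\theta_i=\tfrac12\tau(1+z_i^2)+z_iG_i\ge\tfrac12\tau(1+z_i^2-|z_i|)\ge\tau/4.$$

So (4.1) is nonsingular by Lemma 2.2. Its right-hand side has norm at most $\tau$. Multiplying row $i$ by $v_i:=d_i/m_i$ gives

$$d_i(F'(y)d)_i\le\tau|v_i|-\tau v_i^2/4\le\tau.$$

By (2.3) and (2.4), it follows that $\mu\|d\|^2\le\tau$ and $|d_i(F'(y)d)_i|\le\chi\tau$. The same display then gives $v_i^2-4|v_i|\le4\chi$, whence $|v_i|\le2+2\sqrt{1+\chi}\le5\sqrt\chi$. For $t\le\bar t$ we thus have $t|d_i|<m_i$, so $y^+:=y+td\in\operatorname{int}B$.

Write $F(y^+)=F(y)+tF'(y)d+\xi$, where $\|\xi\|\le Mt^2\tau/(2\mu)$. We have $m_i^+:=m_i(y^+)=m_i+tz_id_i-t^2d_i^2/w_i$ and $z_i(y^+)=z_i-2td_i/w_i$. With $\tau^+=(1-t/2)\tau$, expanding and using (4.1) gives

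$$G_i(y^+,\tau^+)=(1-t)G_i-\frac{t^2d_i^2F_i(y)}{w_i}+t(m_i^+-m_i)(F'(y)d)_i-\frac{t^2\tau d_i}{w_i}+m_i^+\xi_i.$$

Now use $|m_iF_i|\le3\tau/2$, $m_i/w_i\le1/4$, $|m_i^+-m_i|\le t|d_i|$, and $m_i^+\le R/2$. The last four terms are bounded in absolute value by $t^2\tau$ times $75\chi/8$, $\chi$, $5\chi/4$, and $MR/(4\mu)$, respectively. Their sum is at most

$$t^2\tau\big(12\chi+MR/(4\mu)\big)\le t\tau/4.$$

Hence $|G_i(y^+,\tau^+)|\le(1-t)\tau/2+t\tau/4=\tau^+/2$.

(ii) Suppose $F_i(y)>0$. Since $m_i=(y_i-\alpha_i)(1+z_i)/2$ and $m_iF_i\le\tau(1+z_i)$, we have $(y_i-\alpha_i)F_i(y)\le2\tau$. Therefore

$$|\hat y_i-y_i|=\min\{y_i-\alpha_i,\ F_i(y)/\nu\}\le\sqrt{2\tau/\nu}.$$

The case $F_i(y)<0$ is symmetric, and $\hat y_i=y_i$ if $F_i(y)=0$. Because $\nu(y-\hat y)-F(y)\in N_B(\hat y)$, we obtain $r_B(\hat y)\le(L+\nu)\|\hat y-y\|$. $\square$

**Procedure B** (input: an admissible $x$). Set $\nu:=s$.

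*Step B1.* Put $R:=2r(x)/\nu$ and $B:=\{y\in S\mid\|y-x\|\le R\}$. For $\tau=\nu R^2,2\nu R^2,4\nu R^2,\dots$, compute the point $y\in\operatorname{int}B$ with $m_i(y)F_i(x)=\tau z_i(y)$ for all $i$. Keep the first central pair $(y,\tau)$.

*Step B2.* Put $\hat y:=\Pi_B[y-F(y)/\nu]$. If $r(\hat y)\le r(x)/2$, return $\hat y$. Otherwise, if $r_B(\hat y)\le r(x)/2$, halve $\nu$ and go to Step B1.

*Step B3.* Solve (4.1). Replace $(y,\tau)$ by $(y+td,(1-t/2)\tau)$, using the largest $t\in\{1,\frac12,\frac14,\dots\}$ that gives a central pair. Go to Step B2.

In Step B1, $m_i(y)F_i(x)-\tau z_i(y)$ is a polynomial of degree at most two in $y_i$, with values $-\tau$ at $\alpha_i$ and $\tau$ at $\beta_i$. It therefore has exactly one root between them.

**PROPOSITION 4.2.** *Under Assumption* 2.3*, Procedure B terminates after solving*

$$O\big(\chi\log^2(2\kappa)+(M\rho(x)/\mu)\log(2\kappa)\big)$$

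*linear systems.*

*Proof.* First we show that $\nu$ is not halved when $\nu\le\mu$. In that case $\|x^*-x\|\le R/2$ by (2.1), so $x^*\in B$ and $r_B(x^*)=0$. If $r_B(\hat y)\le r(x)/2$, Lemma 2.1 gives $\|\hat y-x^*\|\le R/4$. Then $\|\hat y-x\|<R$, so $N_B(\hat y)=N_S(\hat y)$ and $\hat y$ is returned.

Consequently $\mu/2<\nu\le L$ throughout, and at most $2+\log\kappa$ values of $\nu$ occur. Their radii are less than $4\rho(x)$ and sum to less than $8\rho(x)$. In particular $B\subseteq\Omega$ by (2.2).

Fix $\nu$. In Step B1,

$$|G_i(y,\tau)|=m_i|F_i(y)-F_i(x)|\le LR^2/2,$$

so that step ends with $\tau\le2LR^2$. By Lemma 4.1(i), each Step B3 multiplies $\tau$ by at most $1-\bar t/4$. By Lemma 4.1(ii), $r_B(\hat y)\le\nu R/4=r(x)/2$ once $\tau\le\nu^3R^2/(128L^2)$. The ratio of these two bounds on $\tau$ is at most $2048\kappa^3$. Thus at most

$$1+4(48\chi+MR/\mu)\ln(2048\kappa^3)$$

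systems are solved for this $\nu$. Summing over $\nu$ completes the proof. $\square$

## 5. An active set Newton step.

Let $x$ be admissible and $V\in\mathcal V(x)$. Define $d$ and the *Newton point* $y$ by

$$d_i=0\ \ (i\in\mathcal I(x)),\qquad(Vd)_i=-F_i(x)\ \ (i\notin\mathcal I(x)),\qquad y:=\Pi_S[x+d].\tag{5.1}$$

This system is nonsingular by Lemma 2.2.

The set $\mathcal I(x)$ may be a wrong guess of the active set. We bound the resulting error in terms of the slacks and multipliers at $x^*$. Let $\Gamma$ be the set of positive finite numbers among

$$x_i^*-l_i,\qquad u_i-x_i^*,\qquad|F_i(x^*)|/L,\qquad i=1,\dots,n.$$

For each $i$, one of these three numbers is zero. Hence $|\Gamma|\le2n$. Let $\gamma(x)$ be the largest element of $\Gamma\cup\{0\}$ not exceeding $2\rho(x)$.

**LEMMA 5.1.** *With $\gamma=\gamma(x)$ and $\xi:=F(x)-F(x^*)-V(x-x^*)$, the Newton point satisfies*

$$\|y-x^*\|\le\kappa\gamma+\|\xi\|/\mu,\qquad\rho(y)\le2\kappa^2\gamma+\kappa\|\xi\|/\mu.\tag{5.2}$$

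*Proof.* Write $\rho=\rho(x)$, $\mathcal I=\mathcal I(x)$, and $h=x+d-x^*$. By (2.3) and (5.1), $\mu\|d\|^2\le r(x)\|d\|$. Thus $\|y-x\|\le\rho$ and $y\in\Omega$.

If $i\in\mathcal I$, then $x_i$ is a bound. So $|h_i|=|x_i-x_i^*|$ lies in $\Gamma\cup\{0\}$ and is at most $\rho$. It follows that $|h_i|\le\gamma$ and $h_i(Vh)_i\le L\gamma\|h\|$.

If $i\notin\mathcal I$, then $|F_i(x^*)|\le r(x)+L\rho\le2L\rho$, and therefore $|F_i(x^*)|\le L\gamma$. Since $(Vh)_i=-F_i(x^*)-\xi_i$, we get $h_i(Vh)_i\le(L\gamma+\|\xi\|)\|h\|$.

Now (2.3) gives $\mu\|h\|\le L\gamma+\|\xi\|$. As $\|y-x^*\|\le\|h\|$, the first inequality follows.

For the second, put $\eta=L\gamma+L\|y-x^*\|$. If $i\notin\mathcal I$, then $|F_i(y)|\le\eta$. If $i\in\mathcal I$ and $x_i=l_i$, then $F_i(x^*)\ge F_i(x)-L\rho>-L\rho$, and hence $F_i(x^*)\ge-L\gamma$. Thus $y_i=l_i$ and $F_i(y)\ge-\eta$. The case $x_i=u_i$ is symmetric. Consequently $r(y)\le\eta$, and the second inequality follows from the first. $\square$

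## 6. A safeguarded Newton method.

The *safeguard* below is either Procedure A or, under Assumption 2.3, Procedure B.

*Step 0.* Choose $x^0\in S$ and $s$ as in section 2. Set $k:=0$.

*Step 1.* If $r(x^k)=0$, stop.

*Step 2.* Choose $V_k\in\mathcal V(x^k)$ and compute the Newton point $y^k$ from (5.1). If $r(y^k)\le r(x^k)/2$, set $x^{k+1}:=y^k$ and go to Step 4.

*Step 3.* Let $x^{k+1}$ be the output of the safeguard with input $x^k$.

*Step 4.* Increase $k$ by one and return to Step 1.

All evaluations of $F$ take place in $S$. If no generalized Jacobian is available, Step 2 can be omitted and Procedure A used alone.

## 7. Convergence analysis.

We write $\rho_k=\rho(x^k)$. The global rate needs no differentiability.

**THEOREM 7.1.** *Let $F$ be locally Lipschitz and satisfy* (1.2)*. The method with Procedure A, with or without Step* 2*, is well defined, and its iterates satisfy*

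$$\mu\|x^k-x^*\|\le r(x^k)\le2^{-k}r(x^0).\tag{7.1}$$

*Each iteration uses at most $1+2^{17\sqrt\kappa}$ values of $F$ and solves at most one linear system.*

*Proof.* If $x^k$ is admissible, then Lemma 2.2 and Proposition 3.2 show that $x^{k+1}$ is produced at the stated cost, with $r(x^{k+1})\le r(x^k)/2$. So $x^{k+1}$ is admissible or equals $x^*$. Induction and (2.1) give (7.1). $\square$

By Proposition 4.2, the same argument gives $\rho_{k+1}\le\rho_k/2$ and (7.1) for Procedure B under Assumption 2.3. From now on Step 2 is included.

We use the standard estimate for semismooth maps [14], [3, section 7.4]. If $F$ is semismooth at $x^*$, then

$$\sup_{V\in\partial F(x)}\|F(x)-F(x^*)-V(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*.\tag{7.2}$$

If $F$ is strongly semismooth at $x^*$, the right-hand side is $O(\|x-x^*\|^2)$. A continuously differentiable map is semismooth, and it is strongly semismooth at $x^*$ if $F'$ is Lipschitz near $x^*$.

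**THEOREM 7.2.** *In the setting of Theorem* 7.1*, with Step* 2 *included, suppose that $F$ is semismooth at $x^*$. Then either the method stops at $x^*$, or Step* 3 *is executed only finitely often and $x^k\to x^*$ Q-superlinearly. If $F$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.*

*Proof.* Suppose the method does not stop. Since $\Gamma$ is finite and $\rho_k\to0$, we have $\gamma(x^k)=0$ for large $k$. By (5.2), (7.2), and (2.1), $\rho(y^k)=o(\rho_k)$, so eventually $x^{k+1}=y^k$. Both rates then follow from the first inequality in (5.2). $\square$

This proof waits until $2\rho_k$ falls below the smallest element of $\Gamma$, which can be arbitrarily small. The next theorem removes that dependence.

**THEOREM 7.3.** *Let* (1.2) *and Assumption* 2.3 *hold, let $K=Mr(x^0)/\mu^2$, and use either safeguard. Apart from at most*

$$E:=2n(5+2\log\kappa)+1+\log(1+3\kappa K)$$

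*exceptional iterations, every iteration accepts the Newton point and satisfies*

$$\|x^{k+1}-x^*\|\le\frac M\mu\,\|x^k-x^*\|^2.\tag{7.3}$$

*For $\varepsilon\in(0,1)$, the residual is at most $\varepsilon r(x^0)$ once $J_\varepsilon:=\lceil\log\log(2/\varepsilon)\rceil$ nonexceptional iterations have been made.*

*Proof.* Put $e_k=\|x^k-x^*\|$, $\gamma_k=\gamma(x^k)$, and $c=3\kappa M/(2\mu)$. In Lemma 5.1 we now have $\|\xi\|\le Me_k^2/2$. Call $k$ exceptional if at least one of the following holds:

$$\text{(a)}\quad\kappa\gamma_k>\frac{Me_k^2}{2\mu};\qquad\qquad\text{(b)}\quad c\rho_k>\frac12.$$

Suppose $k$ is not exceptional. Then (5.2) gives

$$\|y^k-x^*\|\le Me_k^2/\mu,\qquad\rho(y^k)\le ce_k^2\le c\rho_k^2\le\rho_k/2.$$

So $y^k$ is accepted, (7.3) holds, and $\rho_{k+1}\le c\rho_k^2$.

Since $\rho_k$ never increases, induction shows that $c\rho_k\le2^{-2^j}$ at the start of nonexceptional iteration number $j+1$. That iteration multiplies the residual by at most $2^{-2^j}$. The first $J$ such iterations therefore multiply it by at most $2^{1-2^J}$, which is at most $\varepsilon$ for $J=J_\varepsilon$.

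It remains to count the exceptional iterations. By (7.1), condition (b) implies $2^k<3\kappa K$. So it holds at most $1+\log(1+3\kappa K)$ times.

If (a) holds, then $\gamma_k\in\Gamma$, and (5.2) gives $\rho(y^k)\le3\kappa^2\gamma_k$. Moreover $\rho_{k+1}\le\rho(y^k)$: equality holds if $y^k$ is accepted, and otherwise $\rho_{k+1}\le\rho_k/2<\rho(y^k)$. Fix $g\in\Gamma$ and consider the iterations satisfying (a) with $\gamma_k=g$. Each of them except the first has

$$g/2\le\rho_k\le3\kappa^2g.$$

The residual is at least halved at every iteration, so there are at most $2+\log(6\kappa^2)\le5+2\log\kappa$ of them. Summing over the at most $2n$ elements of $\Gamma$ proves the bound $E$. $\square$

**COROLLARY 7.4.** *Let* (1.2) *and Assumption* 2.3 *hold, and let $\varepsilon\in(0,1)$.*

(i) *With Procedure A, a point with $r(x)\le\varepsilon r(x^0)$ is found with at most $E+J_\varepsilon$ linear systems and at most $1+E(1+2^{17\sqrt\kappa})+J_\varepsilon$ values of $F$.*

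(ii) *With Procedure B, such a point is found with*

$$O\big(K\log(2\kappa)+n\chi\log^3(2\kappa)\big)+J_\varepsilon$$

*linear systems. Here $\chi\le\kappa$, and one may take $\chi\le n$ if $F$ is monotone on $S$.*

(iii) *If $F(x)=Ax+q$ and $\kappa=\|A\|/\mu$, the method with Procedure B finds $x^*$ exactly with $O(n\chi\log^3(2\kappa))$ linear systems, for all $q$, $l$, $u$, and $x^0$.*

*Proof.* The safeguard is called only at exceptional iterations, so (i) follows from Theorems 7.1 and 7.3.

For (ii), (7.1) gives $\sum_kM\rho_k/\mu\le2K$. By Proposition 4.2, the exceptional iterations together solve

$$O\big(E\chi\log^2(2\kappa)+K\log(2\kappa)\big)$$

systems. We have $E=O(n\log(2\kappa)+\log(1+K))$. With $a=\chi\log(2\kappa)\ge1$,

$$\log(1+K)\le\log a+\log(1+K/a)=O(\log(2\kappa)+K/a).$$

Substitution gives (ii).

In (iii) we have $M=K=0$, so by (7.3) the first nonexceptional iteration ends at $x^*$. $\square$

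In part (i), the constant $M$ enters only through a logarithm.

## 8. Lower bounds.

We first show that the method of [17] satisfies no bound like that of Theorem 7.1. When $S=\mathbb R^n$, its merit function is $\frac12\|F\|_2^2$. It performs an Armijo search along

$$d^k=-\big(F'(x^k)^TF'(x^k)+p_1\|F(x^k)\|_2^{p_2}I\big)^{-1}F'(x^k)^TF(x^k),\tag{8.1}$$

where $p_1,p_2>0$ are parameters.

**PROPOSITION 8.1.** *Fix the parameters of the method of* [17] *and an integer $N\ge1$. There are a point $x^0$ and a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$, with Lipschitz constant $2$ and modulus $1/4$ on $S=\mathbb R^2$, for which that method gives*

$$\|F(x^k)\|_2\ge0.99\,\|F(x^0)\|_2>0,\qquad k=0,\dots,N.$$

*Proof.* Let $Q$ be the rotation by $\pi/4$. Let $\mathcal U$ be the open convex set of matrices at spectral distance less than $1/5$ from the segment $[Q,Q^T]$. Every $P\in\mathcal U$ has spectral norm less than $6/5$ and satisfies $h^TPh\ge\frac12\|h\|_2^2$. Hence any smooth map whose Jacobians lie in $\mathcal U$ has the stated constants.

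Start with $F(x)=Qx$ and $\|x^0\|_2=1$, and put $\eta=1/(200N)$. For $k=0,\dots,N-1$ in turn, let $x^k$ be the $k$th iterate for the current $F$, put $P=F'(x^k)$, and add to $F$ the map

$$x\mapsto\varphi(x)(Q^T-P)(x-x^k).$$

Here $\varphi(x)=\psi\big(a\ln(\|x-x^k\|_2/b)\big)$ with $a,b>0$, and $\varphi(x^k)=1$. The function $\psi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-1]$, and equal to $0$ on $[0,\infty)$. Thus $\varphi$ is smooth, vanishes when $\|x-x^k\|_2\ge b$, and satisfies $\|x-x^k\|_2\|\nabla\varphi(x)\|_2\le a\max|\psi'|$.

On the support of $\varphi$, the new Jacobian differs from $(1-\varphi)P+\varphi Q^T$ by a term that tends to zero uniformly as $a,b\to0$. Since $[P,Q^T]$ is a compact subset of $\mathcal U$, the new Jacobian stays in $\mathcal U$ for small $a,b$. Choose $b$ also so small that $F$ changes by at most $\eta/N$ in Euclidean norm and that the support contains no previously evaluated point other than $x^k$. Then $F(x^k)$ and the iterates $x^0,\dots,x^k$ are unchanged, while $F'(x^k)=Q^T$.

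At every stage $\|F(x)-Qx\|_2\le\eta$ for all $x$. By (8.1), $x^{k+1}-x^k=-c_kQF(x^k)$ with $c_k>0$. Therefore $F(x^{k+1})$ is within $2\eta$ of $F(x^k)-c_kQ^2F(x^k)$. Since $Q^2$ is the rotation by $\pi/2$,

$$\|F(x^{k+1})\|_2\ge\|F(x^k)\|_2-2\eta.$$

So the method does not stop during the construction, and the assertion follows. $\square$

Next, call $\{x^k\}$ a *linear-span sequence* if $x^{k+1}\in x^0+\operatorname{span}\{F(x^0),\dots,F(x^k)\}$ for all $k$. When $S=\mathbb R^n$, the points evaluated by Procedure A form such a sequence. Indeed, in every call of $T_D$ the vector $b/\Lambda$ is a convex combination of earlier points.

The following proof combines two known tools: P-matrices can have eigenvalues close to the negative real axis [7], and potential theory bounds the speed of polynomial iterations [2].

**PROPOSITION 8.2.** *Let $m\ge7$ be odd and $N=2^{m\lfloor m/6\rfloor-3}$. There are $n$, $x^0\in\mathbb R^n$, and a linear uniform P-function on $S=\mathbb R^n$ with $\kappa\le64^m$, such that every linear-span sequence starting at $x^0$ satisfies*

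$$\|x^k-x^*\|\ge\tfrac15\|x^0-x^*\|>0,\qquad k=0,\dots,N.$$

*Hence a dimension-free bound for such methods must grow at least like $\kappa^{c\log\kappa}$ for an absolute constant $c>0$.*

*Proof.* Put $\epsilon=2^{-m}$, $j=\lfloor m/6\rfloor$, and

$$U=\{z\in\mathbb C\mid|z|<\epsilon\}\cup\{z\mid0<|z|<1,\ |\arg(-z)|<2\pi/m\}.$$

The boundary of $U$ consists of an arc of the unit circle and a compact set $Z$. The set $Z$ is the union of two radial segments and an arc of radius $\epsilon$.

We first show that every polynomial $p$ of degree at most $N$ with $p(0)=1$ has $\max_Z|p|>1/2$. Suppose not. The set $Z$ contains a radial segment from radius $1/2$ to radius $1$. The affine map that takes this segment to $[-1,1]$ takes the unit disk into $\{|w|\le7\}$. By Bernstein's growth inequality, a polynomial of degree at most $N$ bounded by $1$ on $[-1,1]$ is bounded at $w$ by $(|w|+\sqrt{|w|^2+1})^N$. So $|2p|\le15^N$ on the unit disk.

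The harmonic function $h(z)=\operatorname{Re}((-z)^j)+\epsilon^j$ is nonnegative on $Z$ and at least $1/2$ on the outer arc, because $2\pi j/m\le\pi/3$. Thus $\ln|2p|\le2N(\ln15)h$ on $\partial U$. The maximum principle at $z=0$ gives

$$\ln2\le2N(\ln15)\,\epsilon^j=\tfrac14\ln15,$$

which is false.

The polynomials of degree at most $N$ form a finite-dimensional space, and $Z$ is symmetric about the real axis. So there is a finite set $Z_0\subset Z\cap\{\operatorname{Im}z\ge0\}$ with $\max_{Z_0}|p|\ge\frac23\max_Z|p|$ for all real $p$ of degree at most $N$.

Let $\omega=e^{\mathrm i(\pi-\pi/m)}$, an $m$th root of unity. Each $\zeta=|\zeta|e^{\mathrm i\vartheta}\in Z_0$ has $0\le\vartheta\le\pi-2\pi/m$, and $\zeta=a+b\omega$ with

$$a=|\zeta|\frac{\sin(\vartheta+\pi/m)}{\sin(\pi/m)},\qquad b=|\zeta|\frac{\sin\vartheta}{\sin(\pi/m)}.$$

Here $\epsilon\le|\zeta|\le a\le m/2$ and $0\le b=|\zeta-a|\le2a$. Define $A_\zeta\in\mathbb R^{m\times m}$ by $(A_\zeta v)_i=av_i+bv_{i+1}$, with indices taken modulo $m$. Then $\|A_\zeta\|\le3m/2$, and $v^*=(1,\omega,\dots,\omega^{m-1})^T$ is an eigenvector with eigenvalue $\zeta$.

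To bound the modulus of $A_\zeta$, let $v$ be real and, after a cyclic shift, assume $\|v\|=|v_1|=1$. Whenever $v_i(A_\zeta v)_i<av_i^2/2$, the entry $v_{i+1}$ has the opposite sign to $v_i$, and $|v_{i+1}|>|v_i|/4$. This cannot happen for all $i=1,\dots,m$, since $m$ is odd. At the first index where it fails,

$$v_i(A_\zeta v)_i\ge\tfrac a2\,16^{1-m}\ge32^{-m}.$$

Let $A$ be block diagonal with two copies of $A_\zeta$ for each $\zeta\in Z_0$, and let $F(x)=Ax$. Then $x^*=0$. Looking at the block that contains the largest entry of a vector shows that $F$ has modulus $32^{-m}$. So $\kappa\le(3m/2)32^m\le64^m$.

Let $x^0$ equal $\operatorname{Re}v^*$ on the first copy of each block and $\operatorname{Im}v^*$ on the second. Then $\|x^0\|=1$. A linear-span sequence has $x^k=p(A)x^0$ for a real polynomial $p$ of degree at most $k$ with $p(0)=1$. The entries of $x^k$ include $\operatorname{Re}p(\zeta)$ and $\operatorname{Im}p(\zeta)$ for every $\zeta\in Z_0$. For $k\le N$ this gives $\|x^k\|\ge1/(3\sqrt2)>1/5$. $\square$

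## 9. Final remarks.

For locally Lipschitz uniform P-functions, the number of function values needed to halve the residual can be bounded in terms of $\kappa$ alone, and the local rates of [17] can be kept. With a Lipschitz Jacobian, the quadratic convergence is also uniform with respect to degeneracy, apart from an explicitly bounded number of iterations.

We have not shown that these bounds are optimal. There is a gap between $\kappa^{c\log\kappa}$ in Proposition 8.2 and $2^{O(\sqrt\kappa)}$ in Theorem 7.1. The lower bound also concerns only linear-span methods, so it does not exclude a polynomial bound for other methods. The bounds for Procedure B are linear in $\chi$, and they do not improve the dependence on the handicap obtained in [10] for linear problems. Finally, the worst-case cost of Procedure A is too large to suggest practical efficiency, and we report no numerical experiments.
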